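# Simple Prices for Scarce Bundles: Large-Market Optimality among All Mechanisms under Log-Concave and Regularly Varying Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers a fixed set of products, such as multi-night room upgrades, to $N$ buyers and can serve at most $K$ of them. Each buyer independently draws a private vector of valuations, possibly correlated across products, from one fixed distribution. Optimal selling is then a multi-dimensional mechanism design problem and may require lotteries. We show that for two broad classes of distributions this difficulty disappears as $N/K\to\infty$.

Suppose the distribution is any finite mixture of log-concave distributions. Then posting opportunity costs, computed under a slightly pessimistic demand forecast, earns the revenue of the best sequential mechanism up to an absolute gap of $o(K)$. The VCG auction matches the best Bayesian auction up to the same gap. For a fixed inventory both gaps tend to zero, although buyers may keep a rent bounded away from zero. We identify this rent exactly.

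If instead the distribution is regularly varying with index $\beta>1$ and comparable marginal tails, both rules earn a $1-o(1)$ fraction of the optimum. For a fixed inventory, so does a multi-product form of tail-aware run-out pricing.

Finally, an example shows that under light tails the usual multivariate extreme-value condition cannot replace log-concavity. The results are asymptotic, and we give no convergence rates.

## 1 Introduction

Sellers of perishable capacity rarely sell a single product. A hotel sells several room types over several nights, and an airline sells itineraries that share legs. A customer's valuations for these products are private and typically correlated, so the seller must decide how to screen customers as well as when to sell.

Simplicity and optimality appear to conflict sharply here. With one product, some price is an optimal offer to each buyer. With several, a menu of lotteries can earn an unbounded multiple of what prices earn [7, 18], and optimal auctions are poorly understood even for two items [21].

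Our starting point is the work of Ekbatani [13] on hotel upgrades, where a few premium rooms are offered to a large, known pool of guests. For one product, that paper shows that Dynamic Run-Out Pricing (DROP) has a vanishing *absolute* optimality gap under bounded and exponential valuations. A tail-aware variant, TA-DROP, achieves this under Pareto valuations. Multi-night stays, network effects and general distributions are left open.

We ask whether simple prices remain optimal once these features are restored and the benchmark may use any mechanism. With exponential tails, revenue grows like $\log N$ while the winners keep a constant rent. An argument that bounds revenue by welfare loses exactly this constant. To close the gap, one must prove that no screening device can take the rent away from buyers with multi-dimensional types.

We prove this for every finite mixture of log-concave distributions, with no further condition on dependence. The class includes correlated Gaussians, linear factor models with exponential or logistic factors, and uniform distributions on convex bodies. We also treat the multivariate analogue of Pareto valuations.

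### 1.1 Literature Review

Dynamic pricing of limited inventory, for one product and on networks, goes back to Gallego and van Ryzin [15, 16]. Abdallah and Reed [1] and Ekbatani [13] study one product in the large-market regime. McAfee and te Velde [22] show that monopoly pricing of one product is efficient under constant elasticity. The benchmark in all of these papers is the best pricing policy.

For multi-dimensional types, first-order optimality of simple auctions with many bidders is known when values are bounded [19], or additive and independent with monotone hazard rates [9]. Finer comparisons follow Bulow and Klemperer [8] and count the extra bidders that VCG needs to match the optimum. For $N\ge g$ additive bidders with $g$ independent regular items, the answer is $\Theta(\sqrt{Ng})$ [4, 11]. A recent preprint determines the gap between Bayesian and dominant-strategy revenue in an additive model with bounded values [26]. Exact optimality of VCG cannot be expected in general [20]. We know of no earlier result that determines optimal revenue to the precision of the rent for a general class of correlated or complementary valuations. Our results hold for each fixed distribution, so they do not imply the worst-case bounds above.

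Our proofs borrow several ideas. Integrating a buyer's utility along lines in type space is due to Armstrong [2]; see also Haghpanah and Hartline [17]. Our heavy-tailed result is an asymptotic form of Armstrong's homogeneous case. Gabaix et al. [14] relate markups to extreme-value theory. Balkema and Embrechts [3] study distributions conditioned on remote half-spaces. Our splitting lemma is a relative of the equality case of the Prékopa–Leindler inequality [12]. Our counterexample uses costly screening in the sense of Yang [25].

### 1.2 Main Contributions and Insights

Throughout, the products and the distribution are fixed and $N/K\to\infty$.

1. **A vanishing gap under log-concave demand.** For finite mixtures of log-concave distributions, opportunity-cost prices and VCG are within $o(K)$ of the best mechanism of their format, uniformly over inventories (Theorem 1).

2. **A formula for the rent.** In the same setting, optimal revenue equals optimal welfare minus an explicit function of the inventory and the marginal hazard rates, up to $o(K)$. The dependence between products does not enter this deduction.

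3. **A limit of extreme-value theory.** Some distributions have exponential tails and asymptotically independent extremes, yet allow lotteries to extract almost the entire rent along a sequence of market sizes (Theorem 2).

4. **Tail-aware pricing with many products.** Under regular variation with index $\beta>1$ and comparable marginal tails, optimal revenue is asymptotically $1-1/\beta$ times optimal welfare (Theorem 3). For a fixed inventory, a multi-product TA-DROP attains it in the sequential format (Theorem 4).

### 1.3 Paper Organization

Section 2 gives the model and the two selling rules. Section 3 treats log-concave demand and Section 4 treats heavy tails. The main text outlines the arguments, and Appendix A contains the full proofs.

## 2 Preliminaries

There are $d$ products, each of which may be any bundle of resources, and a buyer receives at most one product. The *inventory* is a finite, downward-closed set $\mathcal I\subset\mathbb Z_+^d$. A vector $m$ belongs to $\mathcal I$ if the seller can deliver $m_j$ units of each product $j$ simultaneously. This covers multi-night bookings, flight networks and combinatorial auctions.

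Write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the maximum norm, and set
$$K=\max_{m\in\mathcal I}|m|\ge1,\qquad t=N/K .$$
Unless stated otherwise, limits are taken as $t\to\infty$ with $d$ and the distribution fixed. Error terms and constants $C$ are uniform over $\mathcal I$ and $N$.

The $N$ buyers are risk neutral and have quasi-linear utility. Their valuation vectors $v_i\in\mathbb R^d$ are i.i.d. from a distribution $F$ with finite mean. We consider two formats. In an *auction*, the allocation may depend on all reports. In the *sequential* format, buyer $i$'s allocation may depend only on the first $i$ reports.

In each format, $V$ is the supremum of expected revenue over all randomized, Bayesian incentive compatible, interim individually rational mechanisms. The quantity $W$ is the largest expected welfare when valuations are observed. Superscripts "auc" and "seq" indicate the format.

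**Definition 1.** An *incentive pair* $(u,x)$ consists of two objects:

- a convex, nondecreasing function $u:\mathbb R^d\to[0,\infty)$ that is 1-Lipschitz for $\|\cdot\|$;
- a measurable choice of subgradients $x(v)$ of $u$, for $v$ in the support of $F$, with $x(v)\ge0$ and $|x(v)|\le1$.

Every mechanism gives buyer $i$ such a pair. Here $x_i$ is her interim allocation, and $u_i(v)$ is the best payoff that valuation $v$ can obtain from any report or from abstaining. Thus
$$\text{revenue}=\text{welfare}-\text{rent},\qquad \text{rent}=\sum_i\mathbb E\,u_i(v_i).$$

A *menu* is a price vector $p\in(-\infty,\infty]^d$. It gives the buyer expected surplus $S(p)=\mathbb E\max_j(v_j-p_j)^+$. We write $q(p)$ for her vector of purchase probabilities, under any tie-breaking rule.

Our sequential policy is *Cautious Opportunity-cost Pricing* (COP), with a parameter $\theta\in(0,1]$. Suppose $m$ has been sold and $n$ buyers remain. COP posts
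$$p_j=W_\theta(m,n-1)-W_\theta(m+e_j,n-1),$$
with $p_j=\infty$ if $m+e_j\notin\mathcal I$. The values are defined by $W_\theta(m,0)=0$ and
$$W_\theta(m,n)=W_\theta(m,n-1)+\theta S(p).\tag{1}$$
So $W_\theta:=W_\theta(0,N)$ is the optimal welfare when each buyer shows up with probability $\theta$. The prices are nonnegative, and $\theta=1$ gives the efficient policy. Unlike a revenue recursion, (1) contains no optimization over prices or lotteries.

Let $D_\theta$ be the revenue of COP in the true market, where every buyer shows up.

**Proposition 1.** For every $F$ and every $\theta\in(0,1)$,
$$D_\theta\ \ge\ W^{\rm seq}-\frac{W^{\rm seq}-W_\theta}{1-\theta}.$$

Our auction is VCG without reserve prices, and its revenue is denoted $\mathrm{VCG}$. It maximizes welfare. Each buyer receives a best choice from the menu in which $p_j$ is the welfare that the other buyers lose if one unit of $j$ is withheld.

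## 3 Asymptotic Optimality under Log-Concave Demand

Let $F=\sum_\ell\pi_\ell F^\ell$ be a finite mixture of log-concave probability measures, with $\pi_0=\min_\ell\pi_\ell>0$. Components may lie on affine subspaces. For instance, a component may describe guests with given dates, who value all other stays at zero.

Let $U_j^\ell(t)$ be the upper $1/t$ quantile of $v_j$ under $F^\ell$, and let $a_j^\ell(t)=t\,(U_j^\ell)'(t)$. This is the reciprocal hazard rate at that quantile, or zero for a point mass. Log-concavity makes $a_j^\ell$ nonincreasing.

**Definition 2.** A *scale* for $F$ is a continuous, positive, slowly varying function $\sigma$ on $[1,\infty)$ such that

- $B(t)=\int_1^t\sigma(s)\,ds/s\to\infty$;
- every ratio $a_j^\ell(t)/\sigma(t)$ has a finite limit $c_j^\ell$.

Given a scale, put
$$c_j=\max_\ell c_j^\ell,\qquad U_j=\max_\ell U_j^\ell,\qquad b_j=U_j(t),\qquad \rho=\max_{m\in\mathcal I}\langle c,m\rangle .$$

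The constant $\sigma\equiv1$ is **always** a scale. A smaller scale gives a finer result. For Gaussian mixtures, $\sigma(t)=(2\log et)^{-1/2}$ is a scale, and $c_j^\ell$ is a standard deviation. We abbreviate $\sigma(t)$ to $\sigma$.

| Valuations | Rent $W-V$ | Gap of COP and VCG |
|---|---|---|
| Log-concave mixture | $\rho+o(K)$ | $o(K)$ |
| Gaussian mixture | $(\rho+o(K))/\sqrt{2\log t}$ | $o(K/\sqrt{\log t})$ |
| Regularly varying (Definition 3) | $(1/\beta+o(1))\,W$ | $o(V)$ |

*Table 1. Summary of results. The first two rows use the two scales above, with $\theta\to1$ slowly. The last row uses $\theta=1$.*

**Theorem 1.** Let $F$ be a finite mixture of log-concave distributions, with scale $\sigma$. In both formats,
$$V=W-\rho\sigma+o(K\sigma).$$
Moreover, $V^{\rm auc}-\mathrm{VCG}=o(K\sigma)$, and for each fixed $\theta\in(0,1)$,
$$V^{\rm seq}-D_\theta\le\Big(\frac{\log(1/\theta)}{1-\theta}-1\Big)\rho\sigma+o(K\sigma).$$
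Hence $V^{\rm seq}-D_\theta=o(K\sigma)$ if $\theta=\theta(t)$ tends to 1 slowly enough. In particular, for a fixed inventory both absolute gaps tend to zero.

**Example 1.** One room is available on two nights. Let $X_0,\dots,X_3$ be independent standard exponentials and let $\gamma\ge0$. A guest values night $j$ at $X_0+X_j$, and both nights at $2X_0+X_1+X_2+\gamma X_3$. The nights are thus correlated and, for $\gamma>0$, complementary. Here $c=(1,1,\max(2,\gamma))$, so $W-V\to\max(2,\gamma)$ in both formats.

The proof rests on two estimates for a single buyer. The first says that any mechanism must concede $c_j\sigma$ for each sale of product $j$, unless it sells to buyers far below the quantile $b_j$.

**Proposition 2.** For each fixed $\epsilon>0$, uniformly over incentive pairs,
$$\mathbb E\,u\ \ge\ \mathbb E\sum_jx_j(v)\big[\sigma c_j-\epsilon(b_j-v_j)^+\big]-o(\sigma/t).$$

The second says that high posted prices concede no more than this.

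**Proposition 3.** For each fixed $M>1$, uniformly over menus with $p_j\ge U_j(t/M)$ for all $j$,
$$S(p)\le\sigma\langle c,q(p)\rangle+o(\sigma/t).$$

Both estimates come from a rigidity property. Far out in a direction $j$ with $c_j>0$, a log-concave distribution is approximately a product of an exponential variable and independent noise, after an affine change of coordinates. Along the exponential direction, each product either gains value at rate about $c_k\sigma$ or stays far below its quantile $b_k$. One-dimensional integration by parts along these lines gives both propositions.

Summing over buyers leads to three bounds.

**Proposition 4.** In both formats, $V\le W-\rho\sigma+o(K\sigma)$.

**Proposition 5.** The rent under VCG is at most $\rho\sigma+o(K\sigma)$.

**Proposition 6.** For fixed $\theta\in(0,1)$, $W^{\rm seq}-W_\theta\le\rho\sigma\log(1/\theta)+o(K\sigma)$.

Since VCG is efficient, Propositions 4 and 5 prove Theorem 1 for auctions. Propositions 1, 4 and 6 prove it for the sequential format, because $\log(1/\theta)/(1-\theta)\to1$ as $\theta\to1$ and $\rho\le CK$.

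**Remark 1.** We prove Proposition 2 separately under each component $F^\ell$. Theorem 1 therefore remains true if the benchmark observes each buyer's component, for example her booking dates. COP and VCG do not use this information.

### 3.1 Extreme-Value Limits Are Not Enough

One might expect Theorem 1 to hold whenever normalized maxima converge jointly. This is false.

**Theorem 2.** Let $d=2$ and $\mathcal I=\{0,e_1,e_2\}$. There is a distribution on $\mathbb R_+^2$ with
$$\mathbb P(v_j>s)\sim\tfrac12e^{-s},\qquad \mathbb P(v_1>s,\ v_2>s)=o(e^{-s}),$$
for which the following hold.

- The optimal welfare is $W^{\rm seq}=\log N+o(1)$.
- Every posted-price policy earns at most $\log N-1+o(1)$.
- Along a sequence of market sizes, $V^{\rm seq}=\log N-o(1)$.

The componentwise maxima of this distribution converge to independent Gumbel variables, just as for independent exponentials. However, a buyer's valuation for her less preferred product, which that limit does not record, reveals her valuation for her favorite. A tiny risk of receiving the wrong product then screens her almost for free.

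## 4 Tail-Aware Pricing for Heavy-Tailed Demand

Under heavy tails the rent is a constant fraction of welfare, so even first-order optimality is in question. Here the standard extreme-value condition does suffice.

**Definition 3.** A distribution on $\mathbb R_+^d$ is *regularly varying* with index $\beta>1$ if, for some positive function $\sigma$, the measures $t\,\mathbb P(v/\sigma(t)\in\cdot)$ converge weakly on each set $\{\|y\|>\epsilon\}$ to a measure $\nu$ that is finite there and satisfies $\nu(\lambda A)=\lambda^{-\beta}\nu(A)$. We also require *comparable marginal tails*: $\nu(y_j>1)>0$ for every $j$.

The function $\sigma$ is then regularly varying with index $1/\beta$ [23]. Nonzero nonnegative combinations of i.i.d. Pareto factors are examples.

**Theorem 3.** Let $F$ satisfy Definition 3. Then $V\sim(1-1/\beta)W$ in both formats. Moreover, $\mathrm{VCG}\sim V^{\rm auc}$ and $D_1\sim V^{\rm seq}$.

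This follows from a revenue equivalence statement for multi-dimensional types.

**Proposition 7.** Every mechanism satisfies
$$\text{revenue}\le(1-1/\beta)\cdot\text{welfare}+o(K\sigma),$$
uniformly over mechanisms. Equality holds if $u_i(0)=0$ for every buyer.

### 4.1 Multi-Product TA-DROP

For a fixed inventory, the dependence on time can be removed from (1). Put $G(m)=0$ for maximal $m\in\mathcal I$. For other $m$, working downward, let $G(m)$ solve
$$G(m)=\beta\int\max_{j:\,m+e_j\in\mathcal I}\big(y_j-G(m)+G(m+e_j)\big)^+\,\nu(dy).\tag{2}$$
As $G(m)$ increases from $\max_jG(m+e_j)$, the right side decreases continuously from $\infty$ to $0$. So there is a unique solution above that value.

With $n$ buyers left, *multi-product TA-DROP* posts
$$p_j=\big(G(m)-G(m+e_j)\big)\,\sigma(n).$$

**Theorem 4.** Let $F$ satisfy Definition 3, and fix the inventory. Then $V^{\rm seq}$ and the revenue of multi-product TA-DROP are both asymptotic to $(1-1/\beta)\,G(0)\,\sigma(N)$.

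For one product with Pareto valuations, the numbers $(1-1/\beta)G$ are the constants $C_k$ of [13], and the prices are those of TA-DROP.

### 4.2 Extra Buyers

Theorems 1 and 3 yield an asymptotic Bulow–Klemperer theorem that allows correlation and complementarity.

**Corollary 1.** Fix the inventory. Assume either Definition 3, or the hypotheses of Theorem 1 with $\rho>0$. Then for every $\epsilon>0$ and all large $N$, VCG with $\lceil(1+\epsilon)N\rceil$ buyers earns more than the optimal auction with $N$ buyers.

## 5 Conclusion

When inventory is scarce and valuations are log-concave mixtures or regularly varying, multi-dimensional screening adds asymptotically nothing to revenue. A seller can concentrate on allocating efficiently and charging opportunity costs. For light tails, this conclusion depends on the shape of the distribution and not merely on its extreme-value limit.

Several limitations remain. Our compactness argument gives no rate and keeps the number of products fixed. Under heavy tails we prove convergence of the ratio, not of the absolute gap. The recursions (1) and (2) still range over all inventory states. Finally, we do not treat the fluid regime, where $K$ is proportional to $N$.

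## A Proofs

### A.1 Proofs of Section 2

**Proof of Proposition 1.** Consider state $(m,n)$, and let $m'$ be the next sales vector. By the definition of the prices, the buyer's payment plus $W_\theta(m',n-1)$ equals $W_\theta(m,n-1)$. By (1), this is $W_\theta(m,n)-\theta S(p)$.

Telescoping gives $D_\theta=W_\theta-\theta R$, where $R$ is the rent under COP. The welfare of COP is therefore $W_\theta+(1-\theta)R$, which is at most $W^{\rm seq}$. Hence $R\le(W^{\rm seq}-W_\theta)/(1-\theta)$. Substituting this into the formula for $D_\theta$ proves the claim. ∎

### A.2 Proofs of Section 3

We use three standard facts about log-concave probability measures on Euclidean space.

* **(L1)** The class is closed under affine maps, conditioning on convex sets, and weak limits. Each member has a log-concave density on the affine hull of its support [6].
* **(L2)** Members that give mass at least $\delta>0$ to a fixed cube $[-R,R]^{d}$ have uniformly exponential tails. Indeed, each coordinate and its negative have a nondecreasing hazard rate, which is at least $\delta/(2R)$ beyond $R$.
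* **(L3)** If log-concave densities converge weakly to a log-concave density $f$, they converge in $L^1$ and uniformly on compact subsets of $\operatorname{int}\{f>0\}$ ([10, Proposition 2] and [24, Theorem 10.8]).

**Lemma 1.** The following hold for $F$ and for each component.

(a) For fixed $\lambda>0$, $U_j(\lambda t)-U_j(t)=(c_j\log\lambda+o(1))\sigma$. Also $b_j=(c_j+o(1))B(t)$ and $B(t)/\sigma\to\infty$.

(b) For $2\le s\le t$, $U_j(t)-U_j(s)\le C\sigma\,(t/s)^{1/2}$. Also $1+|b_j|\le C\sigma t^{1/2}$.

(c) $t\,\mathbb E(v_j-b_j)^+\le(c_j+o(1))\sigma$ and $t\,\mathbb E[((v_j-b_j)^+)^2]\le C\sigma^2$.

*Proof.* For a component, (a) and (b) follow by integrating $dU=a\,dt/t$. We use the uniform convergence theorem for $\sigma$ and Potter's bound $\sigma(s)\le C\sigma(t)(t/s)^{1/2}$ [5, Chapter 1].

Since $a$ is nonincreasing, $U(te^y)\le U(t)+y\,a(t)$ for $y\ge0$. Thus $t\,\mathbb P(v_j>U(t)+ya(t))\le e^{-y}$, which gives (c).

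Parts (b) and (c) pass directly to the mixture. So does (a), because for large $t$ the maximum defining $U_j$ is attained by a component with $c_j^\ell=c_j$. ∎

In Lemmas 2 and 3, $F$ is a single log-concave measure. Let $J=\{k:c_k>0\}$, and define
$$z_k=\frac{v_k-b_k}{c_k\sigma}\quad(k\in J),\qquad z_k=\frac{v_k-b_k}{\sigma}\quad(k\notin J).$$
Lemma 1 gives
$$tF(z_k>r)\to e^{-r}\quad(k\in J,\ r\in\mathbb R),\qquad tF(z_k>r)\to0\quad(k\notin J,\ r>0).\tag{3}$$

**Lemma 2 (splitting).** Let $j\in J$. Every sequence $t\to\infty$ has a subsequence with the following property. There are affine coordinates $(s,y)$ on the affine hull of the support, depending on $t$, with $s=z_j$. There is also a log-concave probability density $g$, with $\Omega=\operatorname{int}\{g>0\}$, such that:

(i) The density $f_t$ of $tF$ converges to $e^{-s}g(y)$. The convergence is in $L^1$ on each half-space $\{s\ge-L\}$, and uniform on compact subsets of $\mathbb R\times\Omega$.

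(ii) Each product $k$ is of one of two kinds.

- *Tied:* the coefficients of the affine function $z_k$ converge. The limit is $s+\alpha_k(y)$ if $k\in J$. If $k\notin J$, it is $\alpha_k(y)$, with $\alpha_k\le0$ on $\Omega$.
- *Remote:* $z_k\to-\infty$ and $\partial_sz_k/z_k\to0$, uniformly on compact subsets of $\mathbb R\times\Omega$.

If the hull is a line, $y$ is absent and $g=1$.

*Proof.* Choose $y$ so that, conditional on $s\ge0$, it is centered, has identity covariance and is uncorrelated with $s$. By (3), the conditional law of $s$ tends to a standard exponential. So the conditional laws of $(s,y)$ are tight. By (L2) their second moments converge along weakly convergent subsequences, so every limit is nondegenerate.

For each integer $L\ge0$, the restriction of $tF$ to $\{s\ge-L\}$ has total mass tending to $e^L$. Its mass on a fixed cube is bounded below, so it is tight by (L2). A diagonal argument with (L1) and (L3) gives an upper semicontinuous log-concave limit $f$ on the whole space, in the senses stated in (i). By (3), its $s$-marginal is $e^{-s}$.

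The function $\tilde f=e^sf$ is log-concave. Its integral over each slab $\{r\le s\le r+1\}$ equals 1, so its integral over $\{s\ge0\}$ is infinite. A log-concave function with bounded superlevel sets decays exponentially. Hence some superlevel set of $\tilde f$ contains a ray lying in $\{s\ge0\}$.

By [24, Theorems 8.6 and 8.7], $\tilde f$ is nondecreasing everywhere in the direction $w$ of this ray. The $s$-component of $w$ is nonzero, since slab integrals are finite and positive. Normalize it to be 1.

For $h>0$ we have $\tilde f(\cdot+hw)\ge\tilde f$, and both sides have the same slab integrals. They are therefore equal almost everywhere. A fixed shear makes $w$ the $s$-axis, and then $f=e^{-s}g(y)$. This proves (i).

For (ii), pass to a subsequence along which the coefficient vector of each $z_k$ either converges or has norm $\Lambda\to\infty$.

Suppose first that $z_k\to\omega s+\alpha_k(y)$. By (i) and (3), the set $\{\omega s+\alpha_k>r\}$ has $f$-mass at most $e^{-r}$ if $k\in J$. It has mass zero if $k\notin J$ and $r>0$.

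If $k\in J$, then $\omega>0$, since otherwise this mass is infinite for some $r$. The mass then equals $e^{-r/\omega}\int e^{\alpha_k/\omega}g$. The bound holds for all real $r$, which forces $\omega=1$. If $k\notin J$, the limit is nonpositive on $\mathbb R\times\Omega$, so $\omega=0$ and $\alpha_k\le0$.

Otherwise we may assume $z_k/\Lambda\to\zeta$, a nonzero affine function. By (3), $\{\zeta>0\}$ has $f$-mass zero, so $\zeta\le0$ on $\mathbb R\times\Omega$. Thus $\zeta$ does not depend on $s$. Being a nonzero affine function, it is strictly negative on the open set $\Omega$. So $k$ is remote. ∎

Take a subsequence along which Lemma 2 holds for all $j\in J$. Form $J_0\subseteq J$ greedily: select some $j\in J$, discard all products tied in its coordinates, and repeat until $J$ is exhausted.

**Lemma 3 (covering).** Fix $L_0,\eta>0$, and let $H=\{\max_{k\in J}z_k\ge-L_0\}$. There are compact sets $Y_j\subset\Omega_j$, for $j\in J_0$, with the following property for every sufficiently large $L$. The cylinders $Q_j=\{|s|\le L,\ y\in Y_j\}$, each taken in the coordinates of $j$, are eventually disjoint, and their union $Q$ satisfies $\limsup tF(H\setminus Q)\le\eta$.

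*Proof.* If $j'$ was selected after $j$, then $j'$ is remote in the coordinates of $j$. So $z_{j'}\to-\infty$ on $Q_j$, whereas $z_{j'}\ge-L$ on $Q_{j'}$. This proves disjointness.

Each $k\in J$ is tied to some $j\in J_0$. In the coordinates of $j$, the restriction of $tF$ to $\{z_k\ge-L_0\}$ has bounded total mass. By Lemma 2, its mass on a fixed cube is bounded below. It is therefore tight by (L2). The $L^1$ convergence in Lemma 2 lets us replace a large cube by a large cylinder at an arbitrarily small loss of mass. Summing over $k$ completes the proof. ∎

**Proof of Propositions 2 and 3.** Assume first that $F$ is log-concave. It suffices to prove each bound along the subsequences constructed above, which do not depend on $(u,x)$. Write $\delta_k=(b_k-v_k)^+$.

Fix a cylinder $Q_j$, and let $w=\partial v/\partial s$. By Lemma 2(ii), uniformly on $Q_j$,
$$w_k=(c_k+o(1))\sigma\quad(k\text{ tied}),\qquad |w_k|+\sigma=o(\delta_k)\quad(k\text{ remote}).\tag{4}$$
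Also $f_t=(1+o(1))e^{-s}g(y)$ uniformly on $Q_j$. In particular, $Q_j$ eventually lies in the support.

For fixed $y$, the function $s\mapsto u(s,y)$ is convex, with derivative $\langle x,w\rangle$ almost everywhere. Integration by parts gives
$$\int_{-L}^Lu\,e^{-s}ds=u(-L,y)\,(e^L-e^{-L})+\int_{-L}^L\langle x,w\rangle\,(e^{-s}-e^{-L})\,ds.\tag{5}$$

*Lower bound.* Take $L_0=1/\epsilon$. By (4), $w_k\ge\sigma c_k-o(\sigma)-o(1)\delta_k$ for every $k$. Drop the nonnegative boundary term in (5), and integrate against $g$ over $Y_j$. Replacing $e^{-s}g$ by $f_t$ gives
$$t\int_{Q_j}u\,dF\ \ge\ t\int_{Q_j}\sum_kx_k[\sigma c_k-\epsilon\delta_k]\,dF-2Le^{-L}\|c\|\sigma-o(\sigma).$$
Outside $H$, every bracket is nonpositive, while $u\ge0$. On $H\setminus Q$, each bracket is at most $\|c\|\sigma$. After summing over cylinders, the total error is at most
$$\big(2dLe^{-L}\|c\|+\eta\|c\|+o(1)\big)\sigma.$$
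Since $\eta$ can be arbitrarily small and $L$ arbitrarily large, Proposition 2 follows.

*Upper bound.* Let $u=\max_k(v_k-p_k)^+$, and take $L_0=1+\log M$. By Lemma 1(a), for large $t$ no remote product is bought on $Q_j$. So (4) gives $\langle x,w\rangle\le\sigma\langle c,x\rangle+o(\sigma)$ there.

Take $L$ so large that $-L+\alpha_k<-L_0$ on $Y_j$ for every tied $k\in J$. These products are not bought at $s=-L$. For tied $k\notin J$, we have $v_k-p_k\le o(\sigma)$, because $\alpha_k\le0$. Hence $u(-L,y)=o(\sigma)$, and (5) yields
$$t\int_Qu\,dF\le\sigma t\int_Q\langle c,x\rangle\,dF+o(\sigma).$$

Outside $Q$, use $u\le\sum_k(v_k-U_k(t/M))^+$ and Lemma 1(c) at $t/M$. Terms with $k\notin J$ contribute $o(\sigma)$. Terms with $k\in J$ vanish outside $H$, so by Cauchy–Schwarz they contribute at most $(C_M\sqrt\eta+o(1))\sigma$. Letting $\eta\to0$ proves Proposition 3.

*Mixtures.* Proposition 3 follows by averaging over components, since $U_j\ge U_j^\ell$ and $c_j\ge c_j^\ell$.

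For Proposition 2, we compare under $F^\ell$ the two brackets
$$A_j^\ell=\sigma c_j^\ell-\epsilon(b_j^\ell-v_j)^+,\qquad A_j=\sigma c_j-\epsilon(b_j-v_j)^+,$$
where $b_j^\ell=U_j^\ell(t)$. If $c_j^\ell=c_j$, then $A_j^\ell\ge A_j$.

If $c_j^\ell<c_j$, Lemma 1(a) gives $(b_j-b_j^\ell)/\sigma\to\infty$. For large $t$ we then have $A_j^\ell\ge A_j$ whenever $v_j\le b_j-\sigma c_j/\epsilon$. The complementary event has probability $o(1/t)$ by Lemma 1(c), and on it $A_j^\ell\ge0$ and $A_j\le\sigma c_j$. So the stated bound holds under every component, and hence under $F$. ∎

The next lemma uses DROP to place any prescribed set of units.

**Lemma 4.** Fix $\kappa\in(0,1]$ and let $M=e/(\pi_0\kappa)$. Any vector $m$ with $|m|\le K$ can be allocated sequentially among $K\lfloor\kappa t\rfloor$ buyers, with expected welfare at least $\sum_jm_jU_j(t/M)-o(K\sigma)$.

*Proof.* Give each unit, say of product $j$, its own block of $n=\lfloor\kappa t\rfloor$ buyers. When $l$ of them remain, allocate the unit if the current $v_j$ is in the top $1/l$ fraction of its distribution, breaking ties at random. The winner's index $l$ is uniform on $\{1,\dots,n\}$.

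If $\pi_0l\ge2$, her valuation is at least $U_j(\pi_0l)$. For the boundedly many other $l$, her expected valuation is at least $\mathbb Ev_j$. By Lemma 1(b), those indices add only $O(\sigma t^{-1/2})$ to the expected shortfall below $b_j$.

Lemma 1(a,b) and dominated convergence bound the total expected shortfall by
$$c_j\sigma\int_0^1\log\frac1{\pi_0\kappa y}\,dy+o(\sigma)=c_j\sigma\log M+o(\sigma).$$
By Lemma 1(a), this equals $b_j-U_j(t/M)+o(\sigma)$. ∎

**Proof of Proposition 4.** Let $\Gamma=\max_{m\in\mathcal I}\langle b,m\rangle$. Lemma 4 with $\kappa=1$ gives $W\ge\Gamma-CK\sigma$.

Consider a mechanism with random sales vector $m$, and let
$$\Delta=\sum_i\mathbb E\sum_jx_{ij}(v_i)\,(b_j-v_{ij})^+$$
be its winners' total expected shortfall. By Lemma 1(c), its welfare is at most $\mathbb E\langle b,m\rangle-\Delta+CK\sigma$.

If its welfare is below $W-\rho\sigma$, so is its revenue, and we are done. Otherwise,
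$$\big(\Gamma-\mathbb E\langle b,m\rangle\big)+\Delta\le CK\sigma,$$
and both terms on the left are nonnegative. By Lemma 1(a), the first term equals $B(t)\big(\rho-\mathbb E\langle c,m\rangle+o(K)\big)$. Since $B/\sigma\to\infty$, we obtain $\mathbb E\langle c,m\rangle\ge\rho-o(K)$.

Now sum Proposition 2 over the $N=Kt$ buyers. The rent is at least
$$\sigma\,\mathbb E\langle c,m\rangle-\epsilon\Delta-o(K\sigma)\ \ge\ \rho\sigma-C\epsilon K\sigma-o(K\sigma).$$
Welfare is at most $W$ and $\epsilon$ is arbitrary, so the claim follows. ∎

**Proof of Proposition 5.** Let $\xi_j$ be the $(K+1)$-th highest valuation for product $j$. Every buyer's VCG price for $j$ is at least $\xi_j^+$. Indeed, an allocation to the others that leaves room for $j$ serves at most $K-1$ of them. It therefore leaves unserved another buyer with valuation at least $\xi_j$.

The total realized utility is consequently at most
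$$T=\sum_j\Big[\sum_i(v_{ij}-b_j)^++K(b_j-\xi_j^+)^+\Big].$$

For $2/\pi_0\le\lambda\le t/2$, the number of buyers with $v_{ij}\ge U_j(t/\lambda)$ is binomial with mean at least $\pi_0\lambda K\ge2K$. Chernoff's bound gives
$$\mathbb P\big(\xi_j<U_j(t/\lambda)\big)\le e^{-\pi_0\lambda/8}.\tag{6}$$
By Lemma 1(b), $(b_j-\xi_j^+)^+$ is at most $C\sigma\lambda^{1/2}$ outside this event, and always at most $C\sigma t^{1/2}$. Together with Lemma 1(c), this gives $\mathbb ET^2\le CK^2\sigma^2$.

Fix $M\ge2/\pi_0$, and call a menu *high* if $p_j\ge U_j(t/M)$ for all $j$. A buyer's menu is independent of her own valuation. By Proposition 3, the rent collected at high menus is at most
$$\sigma\,\mathbb E\langle c,m\rangle+o(K\sigma)\le\rho\sigma+o(K\sigma).$$
By (6), the probability that some menu is not high is at most $de^{-\pi_0M/8}$. Cauchy–Schwarz bounds the remaining rent by $CK\sigma e^{-\pi_0M/16}$. Let $M\to\infty$. ∎

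**Proof of Proposition 6.** Fix $h>\log(1/\theta)$. Put
$$\theta'=e^{-h},\qquad \kappa=(\theta-\theta')/2,\qquad M=e/(\pi_0\kappa),\qquad r_j=U_j(t/M).$$

*Step 1: add a salvage option.* After the last buyer, allow a welfare-maximizing planner to earn $\langle r,m'\rangle$ for any $m'\in\mathbb Z_+^d$ with $m+m'\in\mathcal I$. Let $Z(m,n)$ be the resulting value when every buyer shows up. Then $Z(0,N)\ge W^{\rm seq}$.

Also $Z(m,n)-Z(m+e_j,n)\ge r_j$, because the planner can imitate state $m+e_j$ and salvage the spare unit. So all opportunity-cost menus of $Z$ satisfy $p\ge r$.

*Step 2: trade buyers for value.* For $p\ge r$ and $y\in[0,h]$, let $\psi(y)=S(p-y\sigma c)$. By Lemma 1(a), these menus satisfy the hypothesis of Proposition 3 with $Me^{2h}$ in place of $M$. Hence, almost everywhere,
$$\psi'(y)=\sigma\langle c,q(p-y\sigma c)\rangle\ge\psi(y)-o(\sigma/t).$$
Integrating gives
$$\theta'S(p-h\sigma c)\ge S(p)-o(\sigma/t).$$

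The left side is the one-period gain in a market where buyers show up with probability $\theta'$ and valuations are raised by $h\sigma c$. The Bellman operator of that market is monotone and commutes with adding constants. By induction on $n$, its value with salvage is at least $Z(0,N)-N\cdot o(\sigma/t)$.

Removing the raise costs at most $h\sigma\rho$. So the $\theta'$-market with salvage has value at least $W^{\rm seq}-h\sigma\rho-o(K\sigma)$.

*Step 3: remove the salvage option.* In the $\theta$-market, simulate the $\theta'$-market using $N$ independent coins of bias $\theta'$. Assign the buyers who actually show up, in order, to the successful coins. Then allocate the salvage vector $m'$ to the next $K\lfloor\kappa t\rfloor\le\kappa N$ buyers, using Lemma 4. If there are enough buyers, this loses $o(K\sigma)$.

By Hoeffding's inequality, buyers run out with probability at most $2e^{-\kappa^2N/2}$. This event is independent of valuations, and the plan involves at most $2N$ buyers. The expected loss from running out is thus at most $4Ne^{-\kappa^2N/2}\,\mathbb E\|v\|$. This is $o(K\sigma)$, since $\sigma\ge N^{-1/2}/C$ by Lemma 1(b).

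Hence $W_\theta\ge W^{\rm seq}-h\sigma\rho-o(K\sigma)$. Let $h\downarrow\log(1/\theta)$. ∎

**Proof of Theorem 2.** Draw a standard exponential $X$ and, independently, a uniformly random favorite product. The favorite has value $X$, and the other product has value $X-\varphi(X)$.

To define $\varphi$, for each integer $k\ge2$ put $T_k=100^{k^2}$, $\eta=1/k$ and $s_i=T_k-k+i\eta$. Let $\varphi=k3^i$ on $[s_i,s_{i+1})$ for $0\le i<2k^2$. Outside all these intervals, let $\varphi(X)=X/2$. Then $0\le\varphi(X)\le X/2$ and $\varphi(X)\to\infty$, which gives the stated tails.

*Welfare and posted prices.* Optimal welfare with $n$ buyers satisfies $W_n=W_{n-1}+e^{-W_{n-1}}$, so $e^{W_n}\sim n$. The optimal posted-price revenue $P_n$ tends to infinity and satisfies
$$P_n-P_{n-1}\le\sum_j\sup_p\,(p-P_{n-1})\,\mathbb P(v_j\ge p)=(1+o(1))\,e^{-1-P_{n-1}}.$$
Hence $e^{P_n}\le(1+o(1))\,n/e$.

*Lotteries.* Take $N=\lfloor e^{T_k}\rfloor$ and let $k\to\infty$. For each product and each $0\le i<2k^2$, lottery $i$ costs $s_i-\eta$. It delivers that product, except that with probability $\eta/(k3^i)<1/2$ it delivers the other one.

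With $n$ buyers left and $\log n\ge s_0$, let $\tau$ be the largest $s_i\le\log n$. Offer all lotteries with $s_i\ge\tau$, and also offer each product at price $T_k+k$. Once $\log n<s_0$, post the price $\log n$ for both products.

Consider the first phase and a buyer with $X\in[s_{i'},s_{i'+1})$, where $s_{i'}\ge\tau$. Lottery $i$ for her favorite gives her utility
$$X-s_{i'}+\eta\,(i'-i+1-3^{i'-i}),$$
and lottery $i$ for the other product gives less. This utility is nonnegative at $i=i'$ and strictly smaller for $i<i'$. So she buys and pays at least $X-2\eta$.

Buyers with $X\ge T_k+k$ also buy, and buyers with $X<\tau-\eta$ do not. Every payment is at least $\tau-\eta$. The sale probability thus lies in $[e^{-\tau},e^{\eta-\tau}]$. Conditional on a sale, the expected payment is at least
$$\tau-\eta+e^{-\eta}\,\mathbb E[(X-\eta)^+;\ X<k]=\log n+1-o(1),$$
uniformly in $n$.

In both phases the sale probability is at least $1/n$. So the number $n^*$ of buyers remaining at the sale stochastically dominates the uniform distribution on $\{1,\dots,N\}$. Hence $\mathbb E\log n^*\ge\log N-1$, and the second phase is reached with probability at most $e^{s_0}/N\to0$. The revenue is at least $\log N-o(1)$, which matches the welfare bound. ∎

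### A.3 Proofs of Section 4

**Proof of Proposition 7.** Measure valuations in units of $\sigma$. Consider functions $\phi$ with a common Lipschitz bound that vanish on a fixed neighborhood of 0. Then $t\,\mathbb E\phi(v)\to\int\phi\,d\nu$ uniformly over such $\phi$. Indeed, weak convergence is uniform over bounded Lipschitz classes, and Karamata's theorem controls the linear growth because $\beta>1$. Homogeneity of $\nu$ therefore gives, for fixed $\lambda>0$,
$$\mathbb E\phi(\lambda v)=\lambda^\beta\,\mathbb E\phi(v)+o(1/t).\tag{7}$$

Let $(u,x)$ be an incentive pair with $u(0)=0$. On the support, $0\le u\le\langle x,v\rangle$ and
$$u(\lambda v)\ge u(v)+(\lambda-1)\langle x,v\rangle.$$
Put $A=\mathbb E\langle x,v\rangle$, and note that $A\le\mathbb E|x|+C/t$. Fix $\epsilon>0$.

*Lower bound.* Let $\chi(v)=\min\{1,(\|v\|/\epsilon-1)^+\}$ and $\phi=u\chi$. For $\lambda>1$,
$$\phi(\lambda v)\ge\phi(v)+(\lambda-1)\chi(v)\langle x,v\rangle.$$
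Since $u\ge\phi$, (7) gives
$$\mathbb Eu\ge\frac{\lambda-1}{\lambda^\beta-1}\big(A-2\epsilon\,\mathbb E|x|\big)-o(1/t).$$

*Upper bound.* Let $\eta=\epsilon^{\beta+1}$ and $\phi=(u-\eta)^+$. For $\lambda<1$, we have $\phi(\lambda v)\ge\phi(v)-(1-\lambda)\langle x,v\rangle$. Moreover,
$$\mathbb E(u-\phi)\le\mathbb E\min\{\eta,\langle x,v\rangle\}\le\epsilon\,\mathbb E|x|+\eta\,\mathbb P(\|v\|>\epsilon).$$
By (7),
$$\mathbb Eu\le\frac{1-\lambda}{1-\lambda^\beta}\,A+\epsilon\,\mathbb E|x|+C\epsilon/t+o(1/t).$$

Letting $\lambda\to1$ and $\epsilon\to0$ shows that $\mathbb Eu=A/\beta+o(\mathbb E|x|+1/t)$, uniformly over such pairs. If $u(0)>0$, apply the lower bound to $(u-u(0))^+$, which equals $u-u(0)$ on $\mathbb R_+^d$.

Finally, sum over buyers, using $\sum_i\mathbb E|x_i|\le K$ and $N/t=K$. ∎

**Proof of Theorem 3.** Take $m\in\mathcal I$ with $|m|=K$, and give each unit a block of $\lfloor t\rfloor$ buyers. With probability bounded below, the block contains a buyer who values that unit above $\sigma$. Hence $W\ge K\sigma/C$ in both formats.

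VCG and COP with $\theta=1$ are efficient in their formats. They post nonnegative prices, so $u_i(0)=0$. Proposition 7 now gives all the claims. ∎

**Proof of Theorem 4.** Let $\hat\sigma(n)=\sum_{l\le n}\sigma(l)/(\beta l)$. By Karamata's theorem, $\hat\sigma(n)\sim\sigma(n)$. Consider the candidate welfare function $\hat W(m,n)=G(m)\hat\sigma(n)$.

Its opportunity costs $\hat p$ differ from the TA-DROP prices $p$ by $o(\sigma(n))$. By Definition 3 and (2), both $S(\hat p)$ and $S(p)$ equal
$$\frac{G(m)\,\sigma(n)}{\beta n}+o\Big(\frac{\sigma(n)}n\Big)=\hat W(m,n)-\hat W(m,n-1)+o\Big(\frac{\sigma(n)}n\Big).$$

Relative to $\hat W$, the best one-period gain is $S(\hat p)$. The gain from posting $p$ is $S(p)+\langle q(p),p-\hat p\rangle$, where the sum runs over available products and $|q(p)|=O(1/n)$. So $\hat W$ solves both the optimality equation and the policy-evaluation equation, up to errors $o(\sigma(n)/n)$.

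These errors sum to $o(\sigma(N))$. Hence $W^{\rm seq}$ and the welfare of TA-DROP are both asymptotic to $G(0)\sigma(N)$. Proposition 7 converts welfare into revenue. ∎

**Proof of Corollary 1.** Write $W(N)$ for the optimal auction welfare, and let $N'=\lceil(1+\epsilon)N\rceil$. Each VCG buyer receives her marginal contribution, so the VCG rent is $N\,(W(N)-W(N-1))$.

Under Theorem 1, this rent is $(\rho+o(1))\sigma(N)$. Summing the increments of $W$ gives
$$\mathrm{VCG}(N')-V^{\rm auc}(N)=W(N')-W(N)+o(\sigma(N))=\big(\rho\log(1+\epsilon)+o(1)\big)\sigma(N),$$
which is positive for large $N$.

Under Theorem 3, the rent is $(1/\beta+o(1))W(N)$. Hence $W(N')/W(N)\to(1+\epsilon)^{1/\beta}$, and $\mathrm{VCG}(N')/V^{\rm auc}(N)$ has the same limit, which exceeds 1. ∎
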